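# The least Markov order of a resetting neuron with dead time and delayed feedback stimulated with Poisson stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a deterministic neuron which is reset by every spike, receives a Poisson stream of intensity $\lambda$, and has a one-impulse feedback line with delay $\Delta$. Suppose that without feedback its interspike intervals have a density which is positive exactly above a dead time $r<\Delta/2$. Spike latency is allowed. It is proven that the least Markov order of the output, over all such neurons, is $2\lceil\Delta/r\rceil-3$ if $\lambda r<2$ (infinite if $r=0$), and zero if $\lambda r\ge2$. For networks with at most $M$ lines entering each neuron, there is a critical value of $\lambda r$, asymptotic to $(3/2+\sqrt2)M$, above which a suitable neuron model makes all spike trains independent renewal processes, whatever the wiring and the delays.

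## 1 Introduction

The Markov order of a sequence of interspike intervals (ISIs) tells how many past intervals are needed to predict the next one. It has been estimated in experiments: for electrosensory neurons, Ratnam and Nelson [1] found that low orders do not fit the data. One possible source of such memory is delayed feedback, because an impulse travelling in a line survives the resets of the neuron.

Vidybida and Kravchuk [2] showed that a binding neuron with threshold 2 and a delayed excitatory line has no finite Markov order. Vidybida [3] extended this to deterministic resetting neurons which fire only at the moments of input impulses and have an everywhere positive ISI density. Similar theorems hold for inhibitory feedback, both for a binding neuron with refractoriness [4] and for a class of models [5]. These proofs locate a $\delta$-function or a jump in a conditional density. Such a singularity comes from the instantaneous response of the neuron, and [3] lists spike latency among the features left out. It is also suggested in [3] that the neurons of a reverberating network with delays should be non-Markov in general.

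Here we determine how much memory an excitatory line forces when latency and a dead time $r$ are both allowed. For $r=0$, the theorem of [3] holds without the assumption of instantaneous response. For $0<r<\Delta/2$ it fails, and we find the least possible order exactly. This order drops from $2\lceil\Delta/r\rceil-3$ to zero when the mean number of Poisson impulses per dead time reaches 2. We then find the corresponding threshold for networks.

Several ideas used below come from other fields. The description of memory by synchronizing observations is standard for hidden Markov sources, see [6]. Our renewal example is a causal Poisson analogue of correlation-immune and resilient Boolean functions [7, 8]. The network threshold leads to a moment problem on the integers, which we treat by the usual duality with nonnegative polynomials, see [9, 10].

## 2 Definitions and assumptions

### 2.1 Neuron without feedback

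A *stimulus* $\omega$ is a locally finite collection of points in $(0,\infty)$, counted with multiplicity. These are the arrival times of impulses, measured from the last spike. We write $\omega+x$ for $\omega$ with an impulse added at $x$. The conditions are numbered as in [3].

- **Cond0, Cond3.** The neuron is deterministic and is reset by each spike. Thus the ISI is a measurable function $T(\omega)\in(0,\infty]$. It is causal: if $T(\omega)\le t$ and $\omega'$ coincides with $\omega$ on $(0,t]$, then $T(\omega')=T(\omega)$.
- **Cond1.** The external stimulus is a Poisson stream $\eta$ of intensity $\lambda$. Almost surely the neuron fires, also if finitely many fixed impulses are added to $\eta$.
- **Cond4($r$).** The law $\mu$ of $T(\eta)$ has a density $p^0$, which vanishes on $(0,r)$ and is positive almost everywhere on $(r,\infty)$.

A model satisfying these conditions is called a *neuron with dead time* $r\ge0$. Impulses received during the dead time may affect later firing. Condition Cond4 of [3] is Cond4($0$) with $p^0$ bounded.

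The remaining condition of [3] is assumed only where we say so.

- **Cond2.** Every spike coincides with an input impulse: $T(\omega)\in\omega$ whenever $T(\omega)<\infty$.

A neuron is *monotone* if $T(\omega+x)\le T(\omega)$ for all $\omega$ and $x$.

Cond4($r$) is automatic for a neuron which stays at rest until the first impulse. Then $T$ is the sum of an exponential time and an independent time $T'$, and $r$ is the essential infimum of $T'$. For instance, take the quadratic integrate-and-fire neuron $\dot V=V(V-1)$, with a fixed positive jump at each impulse, a spike at blow-up, and reset to $0$. It violates Cond2. It has $r=0$, since a dense volley triggers it arbitrarily fast.

We need two facts about added impulses. The first is the Mecke equation [11, Theorem 4.1]: for measurable $F\ge0$,
$$
\mathbf E\sum_{x\in\eta}F(x,\eta)=\lambda\int_0^\infty \mathbf E\,F(x,\eta+x)\,dx. \tag{1}
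$$
For the second, put $w_k(a)=e^{-a}a^k/k!$. Let $c_j(v)$ be the probability that $T<v$ when the stimulus consists of $j$ independent uniform points $x_1,\dots,x_j$ of $(0,v)$. It does not depend on $\lambda$. Adding such points to $\eta$ and using causality gives
$$
\mathbf P\{T(\eta+x_1+\dots+x_j)<v\}=\sum_{k\ge0}w_k(\lambda v)\,c_{k+j}(v). \tag{2}
$$
With positive probability $\eta$ has no points in $(0,v)$. Therefore:

**(A)** If $c_j(v)>0$, then for a set of $(x_1,\dots,x_j)\in(0,v)^j$ of positive measure, the law of $T(\eta+x_1+\dots+x_j)$ has an atom in $(0,v)$.

In particular, $c_0(v)=0$. For $v>r$, the numbers $c_j(v)$ are not all zero, by (2) and Cond4($r$).

### 2.2 Feedback line action

The line is that of [3]. It has delay $\Delta$ and holds at most one impulse, so a spike enters it only if it is empty. An impulse leaving the line acts like a Poisson impulse.

Let $s_i\in(0,\Delta]$ be the time to live of the impulse in the line at the beginning of the ISI $t_i$. Let $\mu_s$ be the law of $T(\eta+s)$. Given $s_i$ and everything earlier, $t_i$ has law $\mu_{s_i}$, and
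$$
s_{i+1}=s_i-t_i\ \text{ if } t_i<s_i,\qquad s_{i+1}=\Delta\ \text{ if } t_i\ge s_i. \tag{3}
$$
By causality,
$$
\mu_s=\mu\quad\text{on }(0,s). \tag{4}
$$

The visits of $s_i$ to $\Delta$ divide the ISIs into independent *cycles*. By (4), the probability of avoiding $\Delta$ for $j$ steps is at most $\mu((0,\Delta))^j$, from any state. Hence the stationary regime exists, is unique and is ergodic. Counting the states visited in one cycle gives the stationary law of $s_i$, in the form obtained in [3]:
$$
\kappa\,\delta(s-\Delta)+g(s),\qquad g(s)=\kappa\sum_{j\ge1}(p^0)^{*j}(\Delta-s),\qquad \kappa>0. \tag{5}
$$
Thus $g>0$ almost everywhere on $(0,\Delta-r)$.

We work with the stationary sequence $(t_i)_{i\in\mathbb Z}$. Its *Markov order* is the least $n\ge0$ such that the conditional law of an ISI, given all earlier ISIs, is almost surely a function of the last $n$ of them. If there is no such $n$, the order is infinite. By martingale convergence, conditioning on arbitrarily long finite histories, as in [3], gives the same notion. Order zero means a renewal process.

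### 2.3 Results and proof outline

For $\Delta>2r$ put
$$
n_*=2\lceil\Delta/r\rceil-3\ \text{ if } r>0,\qquad n_*=\infty\ \text{ if } r=0.
$$

**Theorem 1.** *Let a neuron have dead time $r\ge0$, and let $\Delta>2r$. The output has Markov order at least $n_*$ in each of the following cases:*

1. *$\lambda r<2$;*
2. *the neuron satisfies Cond2;*
3. *the neuron is monotone;*
4. *$\lambda$ lies outside a certain countable set which depends only on $T$.*

*In particular, for $r=0$ the output has no finite Markov order, whether or not Cond2 holds.*

**Theorem 2.** *Let $r>0$ and $\lambda>0$.*

*(a) For every $\Delta>2r$ there is a neuron with dead time $r$, satisfying Cond2, whose output has order exactly $n_*$.*

*(b) If $\lambda r\ge2$, there is a neuron with dead time $r$ whose output is a renewal process for every $\Delta$.*

*Both neurons have bounded $p^0$.*

Consequently, for $\Delta>2r$ the least possible order is $n_*$ if $\lambda r<2$, and $0$ if $\lambda r\ge2$. Under Cond2 it is $n_*$ for every $\lambda$.

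A *network* consists of finitely many copies of a neuron, driven by independent Poisson streams of intensity $\lambda$. The copies are connected by lines as in n. 2.2, with arbitrary positive delays. Loops and parallel lines are allowed. The network is started by a spike of every neuron at time $0$. We say that a neuron *hides $M$ lines* if, in every network with at most $M$ lines entering each copy, the spike trains are independent renewal processes with ISI law $\mu$. Their joint law is then the same as with all lines cut.

Call $a>0$ *$M$-admissible* if some probability law on $\{M+1,M+2,\dots\}$ has the same first $M$ moments as the Poisson law with mean $a$. Let $a_M$ be the infimum of such $a$.

**Theorem 3.** *Let $M\ge1$. A neuron with dead time $r$ which hides $M$ lines exists if $\lambda r>a_M$, and does not exist if $\lambda r<a_M$. Moreover,*
$$
a_1=2,\qquad a_2=3,\qquad \lim_{M\to\infty}\frac{a_M}{M}=\frac32+\sqrt2 .
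$$

The proof of Theorem 1 does not need a singularity. We show that fewer than $n_*$ short ISIs are compatible with different states of the line. If these ISIs suffice for prediction, the different states have the same future (nn. 3.1, 3.2). This forces the probability of early firing to be unaffected by an added impulse, which is impossible in the four cases listed (n. 3.3). The examples are constructed in nn. 3.4 and 3.5. Theorem 3 is proven in nn. 3.6 and 3.7.

## 3 The proof

### 3.1 Structure of the law of future ISIs

Let $Q_s$ be the law of $(t_1,t_2,\dots)$ given $s_1=s$.

**Lemma 1.** *If the order is at most $n$, then $Q_{s_{n+1}}=\Phi(t_1,\dots,t_n)$ almost surely for some measurable $\Phi$. If $s_{n+1}$ is almost surely a function of $t_1,\dots,t_n$, then the order is at most $n$.*

*Proof.* The first ISI of a cycle is at least $\Delta$ with probability $\mu([\Delta,\infty))>0$. By ergodicity, such an ISI has almost surely occurred in the past. After it the time to live is $\Delta$, and (3) determines all later values from the ISIs. So $s_{n+1}$ is a function of $(t_i)_{i\le n}$, and the conditional law of all future ISIs given $(t_i)_{i\le n}$ is $Q_{s_{n+1}}$. The order is at most $n$ exactly when this conditional law is a function of $t_1,\dots,t_n$. ∎

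Say that the neuron is *blind up to* $u$ if $\mu_z=\mu$ on $(0,\Delta)$ for almost every $z\in(0,u)$.

**Lemma 2.** *Let $x,y\in(0,\Delta]$ and $\max(x,r)<y$. If $Q_x=Q_y$, then the neuron is blind up to $y-\max(x,r)$.*

*Proof.* Put $I=(\max(x,r),y)$. By (4), under $Q_y$ the ISI $t_1$ has the positive density $p^0$ on $I$. Given $t_1\in I$, the law of $t_2$ is $\mu_{y-t_1}$ under $Q_y$ and $\mu_\Delta$ under $Q_x$. Hence $\mu_{y-t}=\mu_\Delta$ for almost every $t\in I$. Finally, $\mu_\Delta=\mu$ on $(0,\Delta)$ by (4). ∎

### 3.2 Form of the joint law of short ISIs

**Lemma 3.** *Let $m\ge2$ be an integer with $mr<\Delta$. If the order is at most $2m-2$, then the neuron is blind up to some $u\in(r,\Delta)$.*

*Proof.* Put $n=2m-2$ and take $\Phi$ from Lemma 1. We consider $t=(t_1,\dots,t_n)$ in the cube $C=(r,\Delta/m)^n$. Put
$$
\tau_k=\sum_{i=1}^{k-1}t_i,\qquad \sigma_k=\Delta-\sum_{i=k+1}^n t_i .
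$$
On $C$ we have
$$
0<\sigma_{m-2}<\sigma_{m-1}<\sigma_m\le\Delta,\qquad \sigma_{m-1}>\Delta/m>r. \tag{6}
$$
We shall prove, first for $k=m-2,\,m-1$ and then for $k=m$, that
$$
\Phi(t)=Q_{\sigma_k}\quad\text{for Lebesgue-almost every }t\in C. \tag{7}
$$

The value $k=0$ occurs only for $m=2$. On the event $\{s_1=\Delta,\ t\in C\}$ we have $s_{n+1}=\sigma_0$, and $t$ has the positive density $\kappa\prod_i p^0(t_i)$. This gives (7) for $k=0$.

For $k\ge1$, consider the event that $t\in C$, $s_1<\Delta$, and $s_1=\tau_k+x$ with $0<x\le t_k$. On this event the line delivers its impulse during $t_k$. It delivers no other during $t_1,\dots,t_n$, because $\sigma_k>0$. So $s_{n+1}=\sigma_k$. By (3)–(5), the law of $t$ on this event is
$$
\nu(dt_k)\prod_{i\ne k}p^0(t_i)\,dt_i,\qquad
\nu(A)=\int_0^{\Delta/m} g(\tau_k+x)\,\mu_x\big(A\cap[x,\infty)\big)\,dx .
$$
By Fubini's theorem, (7) follows if, for all values of the other coordinates, $\nu(A)>0$ for every $A\subset(r,\Delta/m)$ of positive Lebesgue measure. Fix such an $A$.

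*Step 1: $k\le m-1$.* Here $\tau_k+x<(m-1)\Delta/m<\Delta-r$. So the factor $g(\tau_k+x)$ is positive for almost every $x\in(0,\Delta/m)$.

Let $N$ be the number of points of $\eta$ in $(0,T(\eta)]$. If $N=0$, causality gives $T(\eta)=T(\varnothing)$, which has probability zero. Hence (1) yields
$$
\lambda\int_0^{\Delta/m}\mu_x\big(A\cap[x,\infty)\big)\,dx=\mathbf E[N;\,T(\eta)\in A]\ge\mu(A)>0 .
$$
Thus $\nu(A)>0$, and (7) holds for $k=m-2$ and $k=m-1$.

It follows that $Q_{\sigma_{m-2}}=Q_{\sigma_{m-1}}$ for some $t\in C$. By (6) and Lemma 2, the neuron is blind up to some $u_0>0$.

*Step 2: $k=m$.* We still have $\tau_m<\Delta-r$. Choose $\varepsilon>0$ with $\mu(A\cap[\varepsilon,\infty))>0$. For almost every $x<\min(u_0,\varepsilon,\Delta-r-\tau_m)$, we have $g(\tau_m+x)>0$ and, by Step 1,
$$
\mu_x\big(A\cap[x,\infty)\big)=\mu\big(A\cap[x,\infty)\big)>0 .
$$
So $\nu(A)>0$, and (7) holds for $k=m$.

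It follows that $Q_{\sigma_{m-1}}=Q_{\sigma_m}$ for some $t\in C$. By (6) and Lemma 2, the neuron is blind up to $u=\sigma_m-\sigma_{m-1}=t_m\in(r,\Delta)$. ∎

### 3.3 The order cannot be less than $n_*$

*Proof of Theorem 1.* Suppose that the order is less than $n_*$. If $r>0$, take $m=\lceil\Delta/r\rceil-1$. Then $m\ge2$, $mr<\Delta$ and $2m-2=n_*-1$. If $r=0$, take $m\ge2$ so large that the order is at most $2m-2$. In either case Lemma 3 shows that the neuron is blind up to some $u\in(r,\Delta)$.

Let $v\in(r,u)$ and write $c_j=c_j(v)$. Average the equality $\mu_z((0,v))=\mu((0,v))$ over $z\in(0,v)$. By (2), this gives
$$
\sum_{j\ge0}\frac{(\lambda v)^j}{j!}\,(c_{j+1}-c_j)=0. \tag{8}
$$
Recall that $c_0=0$ and that the $c_j$ are not all zero. We obtain a contradiction in each case.

*Case 1.* Choose $v$ with $\lambda v<2$. For almost every $z<v$, the law $\mu_z$ has no atom in $(0,v)$. So $c_1=0$ by (A), and (8) becomes
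$$
\sum_{j\ge2}\frac{(\lambda v)^{j-1}}{j!}\,(j-\lambda v)\,c_j=0 .
$$
But the left-hand side is positive.

*Case 2.* By Cond2 and (1), $\mu((0,v))=\lambda\int_0^v\mu_z(\{z\})\,dz$. The integral vanishes by blindness, contrary to Cond4($r$).

*Case 3.* Monotonicity gives $c_{j+1}\ge c_j$. Then (8) forces $c_j=c_0=0$ for all $j$.

*Case 4.* For each rational $v$ with a nonconstant sequence $(c_j(v))$, the left-hand side of (8) is a nonzero entire function of $\lambda$. The zeros of all these functions form a countable set which depends only on $T$. Taking a rational $v\in(r,u)$ in (8) shows that $\lambda$ belongs to this set. ∎

### 3.4 A neuron of order exactly $n_*$

*Proof of Theorem 2(a).* Let $x_1$ be the time of the first impulse after a spike. If $x_1>r$, the neuron fires at $x_1$. If $x_1\le r$, it fires at the first impulse later than $\Delta$. This rule is causal, satisfies Cond2, and always gives $T>r$. Its density is
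$$
p^0(t)=\lambda e^{-\lambda t}\,\mathbf 1_{t>r}+(1-e^{-\lambda r})\,\lambda e^{-\lambda(t-\Delta)}\,\mathbf 1_{t>\Delta},
$$
which is bounded and satisfies Cond4($r$).

Let $m=\lceil\Delta/r\rceil-1$, so that $n_*=2m-1$. Any run of consecutive ISIs with sum at most $\Delta$ has at most $m$ members. Define a *marker* to be either a single ISI longer than $\Delta$, or a run of consecutive ISIs with sum exactly $\Delta$.

Every cycle ends with a marker. Indeed, its last ISI has $t_i\ge s_i\ge x_1$. If $x_1\le r$, then $t_i>\Delta$. Otherwise $t_i=x_1=s_i$, and the ISIs of the cycle sum to $\Delta$.

Conversely, almost surely every marker ends where a cycle ends. This is clear for an ISI longer than $\Delta$. A run with sum $\Delta$ can end with $t_i$ only if $t_i$ takes one of finitely many values determined by the past. By (4), this has probability zero on the event $t_i<s_i$.

At a given spike, let $j$ be the number of completed ISIs of the current cycle, so $0\le j\le m$. The time to live is $\Delta$ minus the sum of the last $j$ ISIs. The most recent end of a marker lies exactly $j$ ISIs back. If $j\le m-1$, that marker is contained in the last $2m-1$ ISIs.

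Therefore $j$ can be read from these $2m-1$ ISIs. If they contain a marker ending fewer than $m$ ISIs back, the latest such marker gives $j$. Otherwise $j=m$. By Lemma 1 the order is at most $n_*$, and by case 2 of Theorem 1 it is at least $n_*$. ∎

### 3.5 A neuron with renewal output

If $a$ is $M$-admissible, so is every larger number: add an independent Poisson variable to both laws. Also, the law in the definition can be taken to have finite support, because the mean of an integrable random vector in $\mathbb R^M$ lies in the convex hull of its range.

Let $a=\lambda r$ be $M$-admissible, with a finitely supported law $(\pi_k)$, and write $w_k=w_k(a)$. Choose $q\in(0,1)$ so small that
$$
\alpha_k=q\,\pi_k/w_k\le1\quad\text{for all }k .
$$
Then $\alpha_0=\dots=\alpha_M=0$. Put $(k)_j=k(k-1)\cdots(k-j+1)$. For any bounded sequence $(y_k)$,
$$
\sum_k w_k\,y_{k+j}=a^{-j}\sum_k (k)_j\,w_k\,y_k. \tag{9}
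$$
The factorial moments of $\pi$ up to order $M$ are $a^j$. Hence
$$
\sum_k w_k\,\alpha_{k+j}=q,\qquad j=0,\dots,M. \tag{10}
$$

Define $\gamma>0$ by $e^{-\gamma r}=1-q$. The neuron works as follows.

- After a spike, it divides time into blocks $(0,r],(r,2r],\dots$.
- Suppose that a block contains $k$ impulses, at distances $x_1,\dots,x_k$ from its beginning. Let $U\in(0,1]$ equal $(x_1+\dots+x_k)/r$ modulo 1. The block is *successful* if $U\le\alpha_k$.
- At the end of the first successful block, the neuron stops reading its input. It fires after the latency
$$
\ell=-\gamma^{-1}\ln(1-qU/\alpha_k)\in(0,r].
$$

This rule is deterministic and causal, and always gives $T>r$. For $M=1$ and $\lambda r=2$ one can take $\pi_2=\alpha_2=1$. The neuron then waits for a block with exactly two impulses.

The *outcome* of a block is either "failure" or the latency $\ell$.

**Lemma 4.** *Add $j\le M$ impulses at fixed positions to the Poisson input of a block. The law of the outcome depends neither on $j$ nor on the positions. Namely, the block is successful with probability $q$, and*
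$$
\mathbf P\{\text{success},\ \ell\le y\}=1-e^{-\gamma y},\qquad 0\le y\le r .
$$

*Proof.* Condition on the number $k$ of Poisson impulses in the block. If $k\ge1$, then $U$ is uniform, because one of its summands is uniform modulo 1 and independent of the rest. So for $\theta\in[0,1]$,
$$
\mathbf P\{U\le\theta\alpha_{k+j}\mid k\}=\theta\alpha_{k+j}.
$$
This also holds for $k=0$, since $\alpha_j=0$. By (10), the unconditional probability is $\theta q$. Take $\theta=(1-e^{-\gamma y})/q$. ∎

Suppose that each block receives at most $M$ fixed extra impulses. The outcomes of different blocks are independent. For an integer $i\ge0$ and $0\le y\le r$, Lemma 4 gives
$$
\mathbf P\{T>r+ir+y\}=(1-q)^i e^{-\gamma y}=e^{-\gamma(ir+y)}.
$$
So with or without the extra impulses, $T$ has the density
$$
p^0(t)=\gamma e^{-\gamma(t-r)}\,\mathbf 1_{t>r}. \tag{11}
$$

*Proof of Theorem 2(b).* A number $a$ is 1-admissible exactly when $a\ge2$. Use the construction with $M=1$. By (11), $\mu_s=\mu$ for every $s$. Hence the ISIs are independent with density (11), for every $\Delta$. ∎

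### 3.6 Networks

*Proof of existence in Theorem 3.* If $\lambda r>a_M$, then $\lambda r$ is $M$-admissible. Take the neuron of n. 3.5. Spikes of one neuron are more than $r$ apart, so each line delivers at most one impulse per block. Every block therefore receives at most $M$ impulses from the lines.

Examine the blocks of all neurons one at a time. At each stage, every neuron has a first unexamined block, whose position is determined by the earlier outcomes of that neuron. Among these, examine the block with the earliest end $e$, breaking ties by the number of the neuron.

Any spike which comes from an unexamined block occurs after $e$. So the outcomes already seen determine all spikes up to time $e$, and hence all line impulses in the chosen block. The Poisson input of this block has not yet been examined, and the block was chosen using earlier outcomes only. Conditionally on those outcomes, its input is therefore still Poisson.

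By Lemma 4, the successive outcomes are independent and have one fixed law. The spike trains are obtained from this sequence of outcomes by a rule which does not involve the lines. Their joint law is thus the same as in the network without lines. ∎

*Proof of nonexistence in Theorem 3.* Suppose that a neuron hides $M$ lines. Take a single copy with $j\le M$ loops of delays $x_1,\dots,x_j$. Its first ISI is $T(\eta+x_1+\dots+x_j)$, so this variable has law $\mu$ for all $x_1,\dots,x_j$.

Fix $v>r$ and put $a=\lambda v$. By (A), $c_0(v)=\dots=c_M(v)=0$. By (2),
$$
\sum_k w_k(a)\,c_{k+j}(v)=\mu((0,v))>0,\qquad j=0,\dots,M .
$$
By (9), the law $\pi_k=w_k(a)c_k(v)/\mu((0,v))$ has factorial moments $a^j$ for $j\le M$. It is supported on $k>M$. So $\lambda v$ is $M$-admissible for every $v>r$, which gives $\lambda r\ge a_M$. ∎

### 3.7 Value of the threshold $a_M$

Comparing means gives $a_M\ge M+1$, and we have seen that $a_1=2$.

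For $M=2$, let $3<a<4$. The law on $\{3,4\}$ with mean $a$ has variance at most $1/4$. The law on $\{3,k\}$ with mean $a$ has variance $(a-3)(k-a)$, which exceeds $a$ for large $k$. Some mixture of the two has mean and variance both equal to $a$. Hence $a_2=3$.

For large $M$, the difficulty is that the law must be supported on integers. We deal with this by a weighted polynomial inequality. For a real polynomial $P$, put
$$
\|P\|^2=\sum_{k\ge0}\big(w_k(a)P(k)\big)^2 .
$$
The proof reduces a difference operator to spin matrices, a device known from quasi-exactly solvable problems [12].

**Lemma 5.** *Let $d\le2a$ be a nonnegative integer, and put $b=a+d/2$. If $\deg P\le d$, then*
$$
\|(k-b)P\|^2\le(2ad+a+d/2)\,\|P\|^2 .
$$

*Proof.* Let $\mathcal V$ be the space of sequences $\varphi_k=w_k(a)P(k)$ with $\deg P\le d$, with the inner product of $\ell^2$. Define
$$
(H\varphi)_k=(k-b)^2\varphi_k+a\big[(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1}\big].
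$$
The operator $H$ is symmetric, and
$$
\langle\varphi,H\varphi\rangle=\sum_k(k-b)^2\varphi_k^2+a\sum_k(k+1)(\varphi_{k+1}-\varphi_k)^2 .
$$
So it is enough to show that $H$ preserves $\mathcal V$ and that its eigenvalues there are at most $2ad+a+d/2$.

The generating functions $\sum_k\varphi_kz^k$ of the elements of $\mathcal V$ are exactly the functions $e^{az}R(z)$ with $R$ a polynomial of degree at most $d$. With $D=z\partial_z$, the operator $H$ acts on generating functions as
$$
(D-b)^2+a\big[2D+1-\partial_z-z(D+1)\big].
$$
To obtain its action on $R$, replace $D$ by $D+az$ and $\partial_z$ by $\partial_z+a$. The result is
$$
(D-d/2)^2+a(d+1)-a\big[\partial_z+z(d-D)\big].
$$
This operator preserves polynomials of degree at most $d$. In the basis $\binom dj^{1/2}z^j$, $0\le j\le d$, its matrix is
$$
J_3^2-2aJ_1+a(d+1).
$$
Here $J_3=\operatorname{diag}(j-d/2)$, and the only nonzero entries of $J_1$ are $\tfrac12\sqrt{j(d-j+1)}$, in positions $(j-1,j)$ and $(j,j-1)$.

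These are two of the three Hermitian matrices of spin $S=d/2$. They satisfy $J_1^2+J_2^2+J_3^2=S(S+1)$, and the spectrum of $J_1$ lies in $[-S,S]$. Since $a\ge S$, the function $-x^2-2ax$ is decreasing on $[-S,S]$. Therefore
$$
J_3^2-2aJ_1\le S(S+1)-J_1^2-2aJ_1\le S+2aS .
$$
Adding $a(d+1)$ gives the required bound. ∎

*Upper bound for $a_M$.* Fix $\beta>3/2+\sqrt2$. Put
$$
a=\beta M,\quad L=\lceil\sqrt M\rceil,\quad d=M+L,\quad b=a+\frac d2,\quad \rho=\frac{\sqrt{2ad+a+d/2}}{b-M}.
$$
As $M\to\infty$, $\rho$ tends to $\sqrt{2\beta}/(\beta-\tfrac12)$, which is less than 1 by the choice of $\beta$.

Let $P\ne0$ have degree at most $M$. The Cauchy–Schwarz inequality and $L$ applications of Lemma 5 give
$$
\sum_{k\le M}w_k|P(k)|\le\sqrt{M+1}\,\frac{\|(k-b)^LP\|}{(b-M)^L}\le\sqrt{M+1}\,\rho^L\,\|P\|\le\sqrt{M+1}\,\rho^L\sum_{k\ge0}w_k|P(k)| .
$$
For large $M$, the factor $\sqrt{M+1}\,\rho^L$ is less than $1/2$. Then every such $P$ which is nonnegative on the integers $k>M$ has $\sum_kw_kP(k)>0$.

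Suppose that $a$ were not $M$-admissible. The vector of the first $M$ Poisson moments would then lie outside the convex hull of the points $(k,k^2,\dots,k^M)$, $k>M$. A separating hyperplane would give a nonzero $P$ of degree at most $M$, nonnegative on the integers $k>M$, with $\sum_kw_kP(k)\le0$. This is a contradiction. Hence $a_M\le\beta M$ for large $M$.

*Lower bound for $a_M$.* This is the classical test with the square of a polynomial. Let $a$ be $M$-admissible, with $M$ large. Put $d=\lfloor(M-1)/2\rfloor$ and $L=\lfloor\sqrt M\rfloor$. With a suitable choice of signs, the Charlier polynomials $e_i$, orthonormal for the weights $w_k(a)$, satisfy [13]
$$
k\,e_i(k)=(a+i)\,e_i(k)-\sqrt{a(i+1)}\,e_{i+1}(k)-\sqrt{ai}\,e_{i-1}(k).
$$
Take $R=L^{-1/2}(e_{d-L+1}+\dots+e_d)$, so that $\sum_kw_kR(k)^2=1$. The polynomial $(k-M-1)R(k)^2$ has degree at most $M$ and is nonnegative for $k\ge M+1$. By admissibility its Poisson mean is nonnegative. Hence
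$$
M+1\le\sum_k w_k\,k\,R(k)^2\le a+d-2\Big(1-\frac1L\Big)\sqrt{a(d-L)} .
$$
By continuity, the inequality between the outer terms holds also for $a=a_M$.

Any limit point $\beta$ of $a_M/M$ is finite by the upper bound. It satisfies $\beta\ge1$ and $1\le(\sqrt\beta-1/\sqrt2)^2$. Thus $\beta\ge(1+1/\sqrt2)^2=3/2+\sqrt2$. This completes the proof of Theorem 3. ∎

## 4 Conclusions and Discussion

Two assumptions of [3] turn out to have different roles. Instantaneous response can be dropped, so the non-Markov property extends to models with latency, such as the quadratic integrate-and-fire neuron of n. 2.1. Positivity of the ISI density near zero cannot be dropped, since every positive dead time permits a finite order. For $\lambda r<2$ and $\Delta>2r$, the least order is $2\lceil\Delta/r\rceil-3$, which grows without bound as $r\to0$.

The restriction $\Delta>2r$ is needed. If $\Delta\le2r$, the time to live is either $\Delta$ or less than $r$. A neuron which ignores impulses at these times, and fires at the first other impulse, has renewal output.

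Theorem 3 shows that delayed reverberation alone does not imply non-Markov activity. In the networks of n. 3.6, a neuron treats recurrent and external impulses identically, and moving a recurrent impulse within a successful block moves the next spike. Nevertheless, the joint law of all spike trains carries no information about the wiring. Each line delivers impulses at a rate of at most $1/r$. For large $M$, such hiding becomes possible when the external rate is about $2.91$ times the maximal recurrent rate $M/r$.

The neuron of n. 3.5 is artificial, and Theorem 1 shows that some of its features are unavoidable. Any neuron with order below $n_*$ must have latency, must sometimes be delayed by an additional impulse, and must be tuned to one of countably many input intensities. This example therefore does not contradict the suggestion of [3] for networks of neurons satisfying all the conditions of that paper.

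Two questions remain open. The neuron of n. 3.4 is not monotone, so the least order among monotone neurons may exceed $n_*$. Also, for $M\ge2$ we have not decided the boundary case $\lambda r=a_M$ of Theorem 3.
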